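# A Uniform Global Convergence Rate for λ-Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and Ioffe showed that in a finite $\alpha$-discounted problem, exact $\lambda$-policy iteration eventually reduces its error by the factor $\rho=\alpha(1-\lambda)/(1-\alpha\lambda)$ per iteration. Their argument applies once the generated policies are optimal, which can take arbitrarily long. We prove that for every $\lambda\in[0,1)$, every starting vector, and every $t$, the error after $t$ iterations is at most $\rho^{\,t-N}$ times the initial error. With $n$ states, $m$ state-control pairs, and $H=1/(1-\alpha)$, one may take $N=(m-n)H(1+\ln H)$, whatever the costs and transition probabilities. One may also take $N$ to depend only on $n$, $\alpha$, and $\lambda$. This holds even for infinite control sets, provided the costs are bounded and greedy policies exist. For fixed $\alpha,\lambda\in(0,1)$, the best $N$ of the second kind is $2^{\Theta(n)}$. The upper bounds extend to finite stochastic shortest path problems in which all policies are proper.

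## 1. INTRODUCTION

This paper deals with discounted dynamic programming over the states $1,\ldots,n$. A control $u\in U(i)$ applied at state $i$ leads to state $j$ with probability $p_{ij}(u)$, at a cost $g(i,u,j)$. The discount factor is $\alpha\in(0,1)$. We write $J^\mu$ for the cost-to-go vector of a stationary policy $\mu$, and $J^*$ for the optimal cost-to-go vector. For $J\in\Re^n$, let

$$(TJ)(i)=\min_{u\in U(i)}\sum_{j=1}^n p_{ij}(u)\big(g(i,u,j)+\alpha J(j)\big),\qquad i=1,\ldots,n. \tag{1.1}$$

We call the sum in Eq. (1.1) the *Q-factor* of $u$ at $i$ with respect to $J$. The Q-factor of $\mu(i)$ is denoted by $(T_\mu J)(i)$.

The sets $U(i)$ may be infinite. *We assume throughout that $g$ is bounded and that the minimum in Eq. (1.1) is attained for every $J$.* Then $T$ and $T_\mu$ are monotone contractions of modulus $\alpha$ in the maximum norm $\|\cdot\|$, with fixed points $J^*$ and $J^\mu$ (see [Put94]). Vector inequalities are componentwise, a prime denotes transposition, and $e=(1,\ldots,1)'$.

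Fix $\lambda\in[0,1)$. Starting from a vector $J_0$, the *$\lambda$-policy iteration method* of Bertsekas and Ioffe [BeI96] generates policies and vectors according to

$$T_{\mu_{t+1}}J_t=TJ_t,\qquad J_{t+1}=(1-\lambda)T_{\mu_{t+1}}J_t+\lambda T_{\mu_{t+1}}J_{t+1}. \tag{1.2}$$

Ties in the choice of $\mu_{t+1}$ may be broken arbitrarily. The second equation is an $\alpha\lambda$-discounted policy evaluation, so it determines $J_{t+1}$ uniquely. We use the notation

$$r_t=\|J_t-J^*\|,\qquad \rho=\frac{\alpha(1-\lambda)}{1-\alpha\lambda},\qquad H=\frac1{1-\alpha}.$$

Two facts from the proof of Prop. 3 of [BeI96] will be needed. We verify them here because our control sets need not be finite.

**Proposition 1:** Let $(J_t,\mu_t)$ satisfy Eq. (1.2).

(a) If $TJ_0\le J_0$, then for all $t$ we have
$$J^*\le J^{\mu_{t+1}}\le J_{t+1}\le TJ_t\le J_t,\qquad r_{t+1}\le\alpha r_t.$$

(b) For any scalar $s$, the sequence $(J_t+\rho^tse,\mu_t)$ also satisfies Eq. (1.2).

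**Proof:** (a) Suppose that $TJ_t\le J_t$, and let $P$ be the transition matrix of $\mu=\mu_{t+1}$. By Eq. (1.2),
$$J_t-J_{t+1}=(I-\alpha\lambda P)^{-1}(J_t-TJ_t)\ge J_t-TJ_t\ge0.$$
Thus $J_{t+1}\le TJ_t\le J_t$, and Eq. (1.2) gives $J_{t+1}\ge T_\mu J_{t+1}\ge TJ_{t+1}$. This continues the induction. Repeated application of $T_\mu$ gives $J_{t+1}\ge J^\mu\ge J^*$. Finally, $r_{t+1}\le\|TJ_t-J^*\|\le\alpha r_t$.

(b) Adding a multiple of $e$ to $J_t$ leaves the minimizing controls unchanged, and $\rho=\alpha(1-\lambda)+\alpha\lambda\rho$. **Q.E.D.**

The main result of [BeI96] is that, for finite control sets, $J_t\to J^*$ and

$$r_{t+1}\le\rho\,r_t\qquad\text{for all } t \text{ beyond some index } \overline t. \tag{1.3}$$

The factor $\rho$ cannot be lowered, as the choice $J_0=J^*+e$ shows. However, as noted in the review [Ber12], the estimate takes effect essentially after an optimal policy has been found. Feinberg, Huang, and Scherrer [FHS14] showed that this can take arbitrarily long, even with three states and four state-control pairs.

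Scherrer [Sch13] obtained bounds that hold from the first iteration, but they decay like $\alpha^t$ for every $\lambda$. The analysis of Li, Johansson, and Mårtensson [LJM19] for infinitely many policies also rests on a comparison with value iteration. Efroni, Dalal, Scherrer, and Mannor [EDS18] obtained the rate $\rho$ globally for different methods, which solve an entire $\alpha\lambda$-discounted control problem at each iteration. For ordinary policy iteration ($\lambda=1$) with $m$ state-control pairs, Ye [Ye11] bounded the number of iterations in terms of $n$, $m$, and $\alpha$ alone. His bound was improved in [HMZ13], and then to $(m-n)\lceil H\ln H\rceil$ in [Sch16].

In this paper, we show that the unmodified method (1.2) satisfies

$$r_t\le\rho^{\,t-N}r_0\qquad\text{for all } t \text{ and all } J_0, \tag{1.4}$$

and that the same bound holds for $\|J^{\mu_t}-J^*\|$. We give two values of $N$. The first is at most $(m-n)H(1+\ln H)$, for every $\lambda\in[0,1)$. Thus a guarantee of the strongly polynomial type survives for $\lambda<1$, despite the example of [FHS14]. The second does not depend on the number of controls. It covers compact control sets with continuous data, for which the inequality in Eq. (1.3) may fail at *every* iteration. To our knowledge, for $\lambda\in(0,1)$ these are the first bounds with a rate below $\alpha$ and a constant independent of the costs and transition probabilities.

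Section 2 proves the bounds, and Section 3 extends the first to modified policy iteration. Section 4 gives lower bounds on $N$. Cost function approximation is not considered.

## 2. GLOBAL RATE OF CONVERGENCE

Let $p_i(u)$ be the vector with components $p_{ij}(u)$. The *gap* of a control $u\in U(i)$ is

$$c(i,u)=\sum_{j=1}^np_{ij}(u)\big(g(i,u,j)+\alpha J^*(j)\big)-J^*(i).$$

Gaps are nonnegative, and each state has a control with zero gap. We measure the size of a problem in two ways:

(1) $K$ is the number of distinct positive values of $c(i,u)$, possibly infinite. With $m$ state-control pairs, $K\le m-n$.

(2) $d$ is the maximum over $i$ of the dimension of the span of $\{p_i(u)\mid u\in U(i)\}$. Thus $d$ is at most the largest number of possible successors of a state, and in particular $d\le n$.

Define

$$N_1=KH(1+\ln H),\qquad N_2=12\,nd\left(\frac2{1-\lambda}\right)^{d}H\ln^2\frac{6H}{1-\lambda}. \tag{2.1}$$

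The plan is to show that each iteration contracts by a weighted geometric mean of $\alpha$ and $\rho$, and that the weights placed on $\alpha$ have a bounded sum.

Assume for now that $TJ_0\le J_0$. Let $i_t$ be a state at which $J_{t+1}-J^*$ takes its largest value $r_{t+1}$, and let

$$u_t=\mu_{t+1}(i_t),\qquad \gamma_t=c(i_t,u_t),\qquad v_t=r_te-(J_t-J^*),\qquad \ell_t=\alpha\,p_{i_t}(u_t)'v_t.$$

By Prop. 1(a), we have $0\le v_t\le r_te$. We call iteration $t$ *slow* if $r_{t+1}>\rho r_t$, and we set

$$\theta_t=\begin{cases}\min\{1,\;H\gamma_t/r_{t+1}\}&\text{if } t \text{ is slow,}\\ 0&\text{otherwise.}\end{cases} \tag{2.2}$$

The next proposition describes a single iteration.

**Proposition 2:** Assume that $TJ_0\le J_0$. The following hold for every $t$:

(a) For all $u\in U(i_t)$, we have $\alpha\,p_{i_t}(u)'v_t\le\ell_t-\gamma_t+c(i_t,u)$.

(b) If $t$ is slow, then $0\le(1-\lambda)\ell_t<\gamma_t\le\min\{\ell_t,r_{t+1}\}$.

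(c) We have $r_{t+1}\le\alpha^{\theta_t}\rho^{1-\theta_t}r_t$.

**Proof:** (a) The Q-factor of $u$ at $i_t$ with respect to $J_t$ equals
$$J^*(i_t)+\alpha r_t+c(i_t,u)-\alpha\,p_{i_t}(u)'v_t,$$
and it is minimized by $u_t$.

(b) Applying part (a) to a control with zero gap, we obtain $\gamma_t\le\ell_t$. At state $i_t$, Eq. (1.2) reads
$$r_{t+1}=\gamma_t+\alpha\,p_{i_t}(u_t)'\big((1-\lambda)(J_t-J^*)+\lambda(J_{t+1}-J^*)\big).$$
The last term is nonnegative, so $\gamma_t\le r_{t+1}$. That term is also at most $(1-\lambda)(\alpha r_t-\ell_t)+\alpha\lambda r_{t+1}$. Hence

$$(1-\alpha\lambda)(r_{t+1}-\rho r_t)\le\gamma_t-(1-\lambda)\ell_t\le\lambda\gamma_t. \tag{2.3}$$

If $t$ is slow, the left-hand side is positive, so $\gamma_t>(1-\lambda)\ell_t$.

(c) Since $\lambda/(1-\alpha\lambda)=(1-\rho/\alpha)H$, Eq. (2.3) yields

$$r_{t+1}\le\rho r_t+(1-\rho/\alpha)H\gamma_t. \tag{2.4}$$

The claim is immediate if $t$ is not slow, and it follows from Prop. 1(a) if $\theta_t=1$. In the remaining case $H\gamma_t=\theta_tr_{t+1}$. Equation (2.4) and the arithmetic-geometric mean inequality then give
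$$\rho r_t\ge\Big(1-\theta_t+\theta_t\frac\rho\alpha\Big)r_{t+1}\ge\Big(\frac\rho\alpha\Big)^{\theta_t}r_{t+1}.$$
**Q.E.D.**

We now bound the sum of the weights. The first bound adapts the idea of comparing a gap with a geometrically decreasing error, which underlies [Ye11], [HMZ13], and [Sch16]. In those papers a control is eliminated within a bounded time. Here it may stay in use arbitrarily long, and we bound instead the total weight charged to it.

The second bound uses volume as a potential, a device familiar from cutting plane methods. It rests on Prop. 2(a) and (b), which separate the transition vector used in a slow iteration from those of all controls with substantially smaller gap.

**Proposition 3:** If $TJ_0\le J_0$, then $\sum_{t=0}^\infty\theta_t\le\min\{N_1,N_2\}$.

**Proof:** We begin with $N_1$. Consider slow iterations $t_1<\cdots<t_k$ that share a value $\gamma>0$ of $\gamma_t$. By Props. 1(a) and 2(b),
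$$\gamma\le r_{t_k+1}\le\alpha^{k-j}r_{t_j+1},\qquad j=1,\ldots,k,$$
so $\theta_{t_j}\le\min\{1,H\alpha^{k-j}\}$. Let $a=\ln H/\ln(1/\alpha)$, so that $a\le H\ln H$, and write $\lceil a\rceil=a+f$. Using $\alpha^f\le1-f(1-\alpha)$, we obtain
$$\sum_{j=0}^\infty\min\{1,H\alpha^j\}=a+f+H\alpha^f\le a+H\le H(1+\ln H).$$
Summation over the $K$ possible values of $\gamma$ proves the bound $N_1$.

We turn to $N_2$. For $\epsilon\in(0,1]$, let $S(\epsilon)$ be the set of slow iterations with $\gamma_t\ge\epsilon r_{t+1}$. We say that $t\in S(\epsilon)$ has *type* $(i,k)$, where $k$ is an integer, if
$$i_t=i,\qquad 2^{k-1}<\gamma_t\le2^k.$$
Such an iteration satisfies $2^{k-1}<r_{t+1}\le2^k/\epsilon$. By Prop. 1(a), the number of iterations of any one type is therefore at most

$$1+H\ln(2/\epsilon)\le H\ln(6/\epsilon). \tag{2.5}$$

To count the types that occur, fix $i$. Let $V$ be the span of $\{p_i(u)\mid u\in U(i)\}$, let vol denote Lebesgue measure on $V$, and put
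$$\Sigma=\{q\in V\mid q\ge0,\ e'q\le1\},\qquad \sigma=\frac{1-\lambda}2.$$
The set $\Sigma$ is compact and convex, contains $0$, and spans $V$. Its volume is therefore positive and finite. For each integer $k$, define
$$D_k=\operatorname{conv}\Big(\sigma\epsilon\Sigma\ \cup\ \{p_i(u)\mid c(i,u)\le2^k\}\Big).$$
These convex sets increase with $k$, and $\sigma\epsilon\Sigma\subset D_k\subset\Sigma$. We claim that if type $(i,k)$ occurs, then

$$\operatorname{vol}(D_k)\ge(1+\sigma^d)\operatorname{vol}(D_{k-2}). \tag{2.6}$$

Indeed, let $t$ have type $(i,k)$. If $c(i,u)\le2^{k-2}$, then $c(i,u)<\gamma_t/2$, and Prop. 2(a) and (b) give
$$\alpha\,p_i(u)'v_t\le\ell_t-\gamma_t/2\le(1-\sigma)\ell_t.$$
If $q\in\sigma\epsilon\Sigma$, then, using $\alpha(1-\lambda)\le\rho$ and $t\in S(\epsilon)$, we have
$$\alpha\,q'v_t\le\alpha\sigma\epsilon r_t\le\frac{\epsilon\rho r_t}2\le\frac{\epsilon r_{t+1}}2\le\frac{\gamma_t}2\le\frac{\ell_t}2\le(1-\sigma)\ell_t.$$
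Thus $D_{k-2}$ lies in the halfspace $\{q\mid\alpha q'v_t\le(1-\sigma)\ell_t\}$.

Now consider the set
$$(1-\sigma)p_i(u_t)+\sigma D_{k-2}.$$
It is contained in $D_k$ by convexity, and its volume is at least $\sigma^d\operatorname{vol}(D_{k-2})$. Since $v_t$ and all vectors in $D_{k-2}$ are nonnegative, it lies in the opposite halfspace $\{q\mid\alpha q'v_t\ge(1-\sigma)\ell_t\}$. Because $\ell_t>0$, the function $q\mapsto q'v_t$ is not identically zero on $V$, so the two halfspaces overlap in a set of zero volume. This proves Eq. (2.6).

The ratio of the volumes of any two sets $D_k$ is at most $(\sigma\epsilon)^{-d}$. Apply Eq. (2.6) to the even and the odd $k$ separately, and use $\ln(1+\sigma^d)\ge\sigma^d/2$. It follows that at most $4d\sigma^{-d}\ln\big(1/(\sigma\epsilon)\big)$ types $(i,k)$ occur for the given $i$. Together with Eq. (2.5), this yields

$$|S(\epsilon)|\le4nd\,\sigma^{-d}H\ln^2\frac6{(1-\lambda)\epsilon}.$$

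Finally, for $s\in(0,1]$ we have $\theta_t\ge s$ if and only if $t\in S(s/H)$. With $\Lambda=\ln\big(6H/(1-\lambda)\big)$, we obtain
$$\sum_{t=0}^\infty\theta_t=\int_0^1|S(s/H)|\,ds\le4nd\,\sigma^{-d}H\int_0^1(\Lambda-\ln s)^2ds=4nd\,\sigma^{-d}H(\Lambda^2+2\Lambda+2).$$
Since $\Lambda\ge\ln6$, the last factor is at most $3\Lambda^2$. **Q.E.D.**

We can now prove our main result.

**Proposition 4:** Let $\lambda\in[0,1)$, let $(J_t,\mu_t)$ be generated by $\lambda$-policy iteration, and let $N=\min\{N_1,N_2\}$ [cf. Eq. (2.1)].

(a) If $TJ_0\le J_0$, then for all $t\ge1$,
$$\|J^{\mu_t}-J^*\|\le\|J_t-J^*\|\le\alpha^N\rho^{\,t-N}\|J_0-J^*\|. \tag{2.7}$$

(b) For arbitrary $J_0$ and all $t\ge1$,
$$\max\big\{\|J_t-J^*\|,\ \|J^{\mu_t}-J^*\|\big\}\le\rho^{\,t-N}\|J_0-J^*\|. \tag{2.8}$$

**Proof:** (a) The first inequality follows from Prop. 1(a). For the second, multiply the inequalities of Prop. 2(c), and use Prop. 3 and $\alpha\ge\rho$.

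(b) If $K=0$, every policy is optimal. Subtracting $J^*$ from Eq. (1.2) then gives $r_{t+1}\le\alpha(1-\lambda)r_t+\alpha\lambda r_{t+1}$, which proves the claim.

Otherwise $N\ge H(1+\ln H)$, so that
$$2H\alpha^N\le2H\exp(-N/H)<1. \tag{2.9}$$
As in [BeI96], we shift the starting vector. Let $s=H\|TJ_0-J_0\|$ and $\hat J_t=J_t+\rho^tse$. Then
$$T\hat J_0\le\hat J_0,\qquad s\le(1+\alpha)Hr_0,\qquad\|\hat J_0-J^*\|\le r_0+s\le2Hr_0.$$
By Prop. 1(b), part (a) applies to $(\hat J_t,\mu_t)$. Hence the components of $\hat J_t-J^*$ and of $J^{\mu_t}-J^*$ lie in the interval $[0,\,2H\alpha^N\rho^{\,t-N}r_0]$. The scalar $\rho^ts$ lies in the same interval. Since $J_t-J^*=(\hat J_t-J^*)-\rho^tse$, the result follows from Eq. (2.9). **Q.E.D.**

Equation (2.7) is the bound that would result if $N$ iterations contracted at the rate of value iteration and all the others contracted at the rate $\rho$. For $\lambda>0$, it improves on $\alpha^t$ as soon as $t>N$. By Eq. (2.8), the error is reduced by a factor $\epsilon\in(0,1)$ once

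$$t\ge N+\frac{1-\alpha\lambda}{1-\alpha}\,\ln\frac1\epsilon.$$

Compared with a bound of order $\alpha^t$, the term $H\ln(1/\epsilon)$ is multiplied by $1-\alpha\lambda$. Note also that when each state has a bounded number of possible successors, $N_2$ is linear in $n$, however many controls there are.

**Extension to Stochastic Shortest Path Problems**

Suppose now that there is no discounting, and that there is an additional cost-free absorbing state $0$. Assume that for some positive weights $\omega(i)$ and some $\beta\in(0,1)$,

$$\sum_{j=1}^np_{ij}(u)\,\omega(j)\le\beta\,\omega(i),\qquad i=1,\ldots,n,\quad u\in U(i). \tag{2.10}$$

Such $\omega$ and $\beta$ exist when the control sets are finite and all stationary policies are proper, that is, reach state $0$ with probability one ([BeT96], Section 2.2).

**Proposition 5:** Under condition (2.10), Prop. 4 holds in the norm $\max_i|J(i)|/\omega(i)$, with $\beta$ in place of $\alpha$ throughout. In Eq. (2.1), $K$ is replaced by $m-n$ in $N_1$, $n$ is replaced by $n+1$ in $N_2$, and $d$ is computed from the vectors $\big(p_{i0}(u),\ldots,p_{in}(u)\big)$.

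**Proof:** We use the rescaling of [Vei69], which was applied to policy iteration in [AkG13]. Define a $\beta$-discounted problem on $\{0,\ldots,n\}$ by
$$\overline p_{ij}(u)=\frac{p_{ij}(u)\,\omega(j)}{\beta\,\omega(i)},\qquad i,j\ge1,$$
with the remaining probability assigned to state $0$. State $0$ stays absorbing and cost-free, and the expected one-stage costs at $i$ are divided by $\omega(i)$.

The substitution $\overline J(i)=J(i)/\omega(i)$, $\overline J(0)=0$ carries $T$ and each $T_\mu$ into the corresponding mappings of the new problem. It therefore preserves Eq. (1.2) and the fixed points. The new problem has at most $m-n$ positive gaps. Its transition vectors are linear functions of the old ones, whose components sum to one, so $d$ does not increase. Now apply Prop. 4. **Q.E.D.**

The asymptotic estimate of [BeI96] for these problems requires the modulus $\beta$ only of the optimal policies. We will see in Section 4 that this weaker condition does not suffice for a uniform bound.

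## 3. MODIFIED AND OPTIMISTIC POLICY ITERATION

The bound $N_1$ does not depend on the particular form of the evaluation step. Let $M$ be a random positive integer, and consider the method

$$T_{\mu_{t+1}}J_t=TJ_t,\qquad J_{t+1}=E\big[T_{\mu_{t+1}}^MJ_t\big]. \tag{3.1}$$

A geometrically distributed $M$ gives $\lambda$-policy iteration [BeI96]. A constant $M$ gives the modified policy iteration method of Puterman and Shin [PuS78]. For that method, the asymptotic rate $\alpha^M$ is known when the transition matrices of the generated policies converge to that of an optimal policy ([Put94], Section 6.5).

**Proposition 6:** For a discounted problem with $K<\infty$, the method (3.1) satisfies the conclusions of Prop. 4 with $\rho=E[\alpha^M]$ and $N=N_1$.

**Proof:** Write $\mu=\mu_{t+1}$. If $TJ_t\le J_t$, the vectors $T_\mu^kJ_t$ are nonincreasing in $k$, so $T_\mu J_{t+1}\le J_{t+1}\le TJ_t$. Hence Prop. 1(a) remains valid. Proposition 1(b) holds with the new $\rho$, because $T_\mu^k(J+se)=T_\mu^kJ+\alpha^kse$.

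Assume that $TJ_0\le J_0$, and redefine $\gamma_t=\max_ic\big(i,\mu(i)\big)$. Since $J_{t+1}\ge T_\mu J_{t+1}\ge T_\mu J^*$, we have $\gamma_t\le r_{t+1}$. Starting from $T_\mu J_t-J^*\le\alpha r_te$, induction on $k\ge1$ gives
$$T_\mu^kJ_t-J^*\le\big(\alpha^kr_t+(1-\alpha^{k-1})H\gamma_t\big)e.$$
Taking the expectation with $k=M$, we recover Eq. (2.4). In particular, $\gamma_t>0$ in a slow iteration.

These are the only facts used to prove Prop. 2(c), the bound $N_1$ in Prop. 3, and Prop. 4 for $K\ge1$. If $K=0$, then $r_{t+1}\le\rho r_t$ follows directly from Eq. (3.1). **Q.E.D.**

## 4. EXAMPLES AND LOWER BOUNDS

We return to $\lambda$-policy iteration, with $\lambda\in(0,1)$. In all the examples below, costs are nonnegative and each state has a cost-free control. Thus $J^*=0$, and the gap of a control is its cost. The minimizing controls are unique in the iterations considered, so tie-breaking plays no role.

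We first show that Eq. (1.3) does not extend to compact control sets. Let state 2 be absorbing and cost-free. At state 1, a control $u\in[0,1]$ moves to state 2 with probability $u$ and otherwise stays. Its cost is $\alpha u^{1+\eta}/(1+\eta)$, where $0<\eta<\alpha/\rho-1$. Start from $J_0=(1,0)$, which satisfies $TJ_0\le J_0$. When $J_t=(r_t,0)$ with $0<r_t\le1$, the minimizing control is $u=r_t^{1/\eta}$, and Eq. (1.2) gives
$$\big(1-\alpha\lambda(1-u)\big)(r_{t+1}-\rho r_t)=u\,r_t\Big(\frac\alpha{1+\eta}-\rho\Big)>0.$$
Hence every iteration is slow, although $r_t/\rho^t$ is bounded by Prop. 4.

The next proposition concerns $N_1$. It uses a chain in which one state switches per iteration, a standard construction for policy iteration (see e.g., [ACM26]).

**Proposition 7:** For any $\beta\in(\rho,\alpha)$ and integer $\tau\ge1$, there is a problem with $n=\tau+2$, $m-n=\tau$, and $d\le2$, and a vector $J_0\ge TJ_0$, such that $r_t=\beta^tr_0>0$ for all $t\le\tau$. Suppose that $\tau=kR$, where $k$ is an integer and $R=\lceil\ln H/\ln(1/\alpha)\rceil$. Then for $\beta$ sufficiently close to $\alpha$, the problem can be chosen with $K=k$.

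**Proof:** The states are $0,\ldots,\tau+1$, with $0$ absorbing and cost-free. Each state $i\ge1$ can *advance* to $i-1$ at no cost. Each state $i\ge2$ can also *wait*, at a cost $c_i\in[(1-\alpha)\beta^{i-1},\beta^{i-1}]$. Waiting remains at $i$ with probability $(1-c_i/\beta^{i-1})/\alpha$, and otherwise leads to $0$.

We claim that $J_t(i)=0$ for $i\le t$ and $J_t(i)=\beta^{i-1}$ for $i>t$, where the case $t=0$ defines $J_0$. Given this $J_t$, the states $1,\ldots,t+1$ advance, with Q-factor $0$. The states $i\ge t+2$ wait, with Q-factor $\beta^{i-1}<\alpha\beta^{i-2}$. Thus $TJ_t\le J_t$, and the claimed $J_{t+1}$ solves Eq. (1.2).

For the last assertion, note that $\alpha^{R-1}>1-\alpha$, so $\beta^{R-1}\ge1-\alpha$ when $\beta$ is near $\alpha$. We may then take $c_i=\beta^{jR}$ whenever $(j-1)R<i-1\le jR$, for $j=1,\ldots,k$. **Q.E.D.**

Let $\beta\to\alpha$. It follows that an exponent $N$ for which Eq. (2.7) holds on all problems with a given $K$ must satisfy
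$$N\ge KR\ge K(H-1)\ln H.$$
Thus, as a function of $K$ and $H$, the value $N_1$ in Eq. (2.7) is optimal up to a factor that tends to 1 as $\alpha\to1$. The same example shows that linear growth in $m-n$ is unavoidable, as is linear growth in $n$ for bounded $d$.

We next show that the exponential factor in $N_2$ is necessary.

**Proposition 8:** For any $\beta\in(\rho,\alpha)$ there is an integer $L$, depending only on $\beta/\alpha$, with the following property. For each $k\ge1$, there is a problem with $2kL+1$ states and $2^k$ controls per state, and a vector $J_0\ge TJ_0$, such that
$$r_t=\beta^tr_0>0,\qquad t=0,\ldots,2^k-1.$$

**Proof:** Choose $\eta>0$ with $\beta<\alpha(1-\eta)$, and let $L=\lceil4^{1/\eta}\rceil$ and $\tau=2^k-1$. Following Gilbert [Gil52], take a maximal family of functions from $\{1,\ldots,k\}$ to $\{1,\ldots,L\}$, any two of which agree at no more than $\eta k$ points. At most $2^kL^{(1-\eta)k}$ functions agree with a given one at more than $\eta k$ points. The family therefore has at least $(L^\eta/2)^k\ge2^k$ members. Select distinct members $f_0,\ldots,f_\tau$.

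The states are the triples in $\{0,1\}\times\{1,\ldots,k\}\times\{1,\ldots,L\}$, together with one extra state. Let
$$S_t=\big\{\big(t\bmod2,\ j,\ f_t(j)\big)\ \big|\ j=1,\ldots,k\big\}.$$
Then $S_t\cap S_{t+1}=\emptyset$, and $|S_s\cap S_t|\le\eta k$ for $s\ne t$.

Every state has a cost-free control that leads to the extra state. It also has controls $s=0,\ldots,\tau-1$, where control $s$ leads to a uniformly chosen state of $S_s$. The cost of control $s$ is $0$ at the states of $S_{s+1}$, and $\beta^{s+1}$ elsewhere.

Let $y=\alpha\lambda\beta/\big((1-\alpha\lambda)(\beta-\rho)\big)$. We claim that for $t\le\tau$,
$$J_t(i)=\begin{cases}y\beta^t&\text{if } i\in S_t,\\ (y+1)\beta^t&\text{otherwise,}\end{cases} \tag{4.1}$$
where again the case $t=0$ defines $J_0$.

Assume Eq. (4.1) for some $t<\tau$. At any state, control $t$ has Q-factor at most $(\beta+\alpha y)\beta^t$. Every other control has Q-factor at least $\alpha(y+1-\eta)\beta^t$, which is larger. Hence all states use control $t$. Since $S_t\cap S_{t+1}=\emptyset$, the claimed $J_{t+1}$ solves Eq. (1.2) provided that
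$$y\beta=\alpha\big((1-\lambda)y+\lambda(y+1)\beta\big),$$
and this holds by the definition of $y$.

Finally, $(1-\alpha\lambda)(\beta-\rho)<(1-\alpha\lambda)(\alpha-\rho)=\alpha\lambda(1-\alpha)$. This gives $\beta+\alpha y\le y$, so $TJ_0\le J_0$. **Q.E.D.**

In this example, Eq. (2.8) requires $N\ge(2^k-1)(1-\ln\beta/\ln\rho)$. Combining this with Prop. 4, we see that *for fixed $\alpha,\lambda\in(0,1)$, the least $N$ for which Eq. (2.8) holds on all $n$-state problems is $2^{\Theta(n)}$.*

The following example shows that $N$ must also grow linearly with $H$, even when there are only four stationary policies.

**Proposition 9:** Let $\alpha\ge15/16$. There is a problem with four states and six state-control pairs, a vector $J_0\ge TJ_0$, and an index $\tau$, such that
$$r_\tau\ge\rho^{\,\tau-N_0}r_0>0,\qquad\text{where } N_0=\frac{\lambda(1-\lambda)H}{40}-3.$$

**Proof:** Let $\delta=1-\alpha$ and $q=\delta/2$. States 3 and 4 each have a single cost-free control. State 4 is absorbing, while state 3 moves to state 4 with probability $8\delta$ and otherwise stays. Each of the states 1 and 2 has two controls:

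(1) *Cross*: move to the other of the two states, at no cost.

(2) *Stay*: pay $\delta$, move to state 3 with probability $q$, and otherwise remain.

Let $J_0=(1,\,1+2\delta,\,1,\,0)$. State 1 stays, with Q-factor $1<\alpha(1+2\delta)$. State 2 crosses, with Q-factor $\alpha$, since its Q-factor for staying is at least 1. Thus $TJ_0\le J_0$.

Write $z_t=J_t(3)$ and $\tau=\lfloor(1-\lambda)H/18\rfloor$. With $a=\alpha(1-8\delta)$, Eq. (1.2) gives
$$1-\frac{z_{t+1}}{z_t}=\frac{1-a}{1-a\lambda}\le\frac{9\delta}{1-\lambda},$$
so $z_t\ge1/2$ for $t\le\tau$.

We show that states 1 and 2 exchange roles at each iteration up to $\tau$. Suppose that at iteration $t<\tau$ one of them, $i$, stays and the other, $j$, crosses, and that $y_t=J_t(i)\le1$. Let $w=(1-\lambda)J_t+\lambda J_{t+1}$, and put $Y=J_{t+1}(i)$ and $y_{t+1}=J_{t+1}(j)$. Then

$$Y=\delta+\alpha(1-q)w(i)+\alpha q\,w(3),\qquad y_{t+1}=\alpha w(i),\qquad z_{t+1}=a\,w(3). \tag{4.2}$$

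By Prop. 1(a), $w(i)\le y_t$, so $y_{t+1}\le1$. Hence $Y-y_{t+1}\ge\delta-qy_{t+1}\ge\delta/2$.

At the next iteration state $i$ crosses, because its Q-factor for staying is at least $\delta+\alpha(1-q)y_{t+1}>\alpha y_{t+1}$. At state $j$, by Eq. (4.2), the Q-factor for crossing minus that for staying is
$$\alpha Y-\delta-\alpha(1-q)y_{t+1}-\alpha qz_{t+1}=\delta^2\big(4\alpha^2w(3)-1\big).$$
This is positive since $w(3)\ge z_{t+1}\ge1/2$. So $j$ stays, and the induction is complete.

Let $\nu=\alpha\lambda/2$. From $y_{t+1}=\alpha\big((1-\lambda)y_t+\lambda Y\big)$ and $Y\ge y_{t+1}+\delta/2$, we obtain $y_{t+1}\ge\rho y_t+\nu(1-\rho)$. Since $y_0=1$,
$$r_\tau\ge y_\tau\ge(1-\nu)\rho^\tau+\nu\ge\rho^{(1-\nu)\tau}.$$
The result follows because $r_0=1+2\delta\le\rho^{-2}$ and $\nu\tau-2\ge N_0$. **Q.E.D.**

The same oscillation explains why condition (2.10) is imposed on all controls.

**Proposition 10:** Let $0<\overline\beta<\beta<1$, and let $\tau$ be a positive integer. There is a stochastic shortest path problem with three nontermination states and five state-control pairs at these states, and a vector $J_0\ge TJ_0$, such that:

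(a) All policies are proper, and there is a unique optimal stationary policy $\mu^*$. The mapping $T_{\mu^*}$ is a contraction of modulus $\beta$ in the maximum norm.

(b) We have $r_0=2/\beta$, and $r_t\ge\overline\beta^{\,t}$ for all $t\le\tau$.

**Proof:** Choose $q\in(0,1-\beta)$ with $\beta(1-\lambda)/(1-\lambda+\lambda q)\ge\overline\beta$. State 3 is cost-free, remains with probability $\beta/2$, and otherwise terminates. At states 1 and 2, crossing is cost-free, reaches the other state with probability $\beta$, and otherwise terminates. Staying costs $c\in(0,q/2]$, leads to state 3 with probability $q$, and otherwise remains. Property (a) is clear.

With $J_0=(1,\,2/\beta,\,1/2)$, state 1 stays, state 2 crosses, and $TJ_0\le J_0$. In the notation of the preceding proof,
$$Y=c+(1-q)w(i)+q\,w(3),\qquad y_{t+1}=\beta w(i),\qquad z_{t+1}=\beta w(3)/2.$$
At the next iteration state $i$ crosses, since its Q-factor for staying exceeds $(1-q)^2w(i)\ge\beta y_{t+1}$. At state $j$, the Q-factor for crossing minus that for staying equals $\beta q\,w(3)/2-(1-\beta)c$. The numbers $w(3)$ are positive and independent of $c$. For $c$ sufficiently small, the two states therefore exchange roles up to iteration $\tau$.

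Finally, $w(i)\ge(1-\lambda)y_t+\lambda(1-q)w(i)$, which gives $y_{t+1}\ge\overline\beta y_t$. **Q.E.D.**

Taking $\overline\beta>\beta(1-\lambda)/(1-\beta\lambda)$ and letting $\tau\to\infty$, we see that no exponent $N$ depending only on $n$, $m$, $\beta$, and $\lambda$ is valid when only the optimal policy is required to have modulus $\beta$.

Two questions are not settled by these examples. Propositions 7 and 9 show that the factors $m-n$ and $H$ are each needed, but not that their product is needed for a fixed $\lambda<1$. Also, Props. 4 and 8 do not determine the base of the exponential growth in $n$.

## 5. REFERENCES

[ACM26] Asadi, A., Chatterjee, K., Montaseri, A., and Shafiee, A., 2026. "On the Complexity of Discounted Robust MDPs with $L_p$ Uncertainty Sets," arXiv:2605.07459.

[AkG13] Akian, M., and Gaubert, S., 2013. "Policy Iteration for Perfect Information Stochastic Mean Payoff Games with Bounded First Return Times is Strongly Polynomial," arXiv:1310.4953.

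[BeI96] Bertsekas, D. P., and Ioffe, S., 1996. "Temporal Differences-Based Policy Iteration and Applications in Neuro-Dynamic Programming," Report LIDS-P-2349, Massachusetts Institute of Technology (revised 1997).

[BeT96] Bertsekas, D. P., and Tsitsiklis, J. N., 1996. Neuro-Dynamic Programming, Athena Scientific, Belmont, MA.

[Ber12] Bertsekas, D. P., 2012. "Lambda-Policy Iteration: A Review and a New Implementation," in Reinforcement Learning and Approximate Dynamic Programming for Feedback Control, F. Lewis and D. Liu (eds.), IEEE Press; arXiv:1507.01029.

[EDS18] Efroni, Y., Dalal, G., Scherrer, B., and Mannor, S., 2018. "Beyond the One-Step Greedy Approach in Reinforcement Learning," Proc. 35th International Conference on Machine Learning.

[FHS14] Feinberg, E. A., Huang, J., and Scherrer, B., 2014. "Modified Policy Iteration Algorithms are not Strongly Polynomial for Discounted Dynamic Programming," Operations Research Letters, Vol. 42, pp. 429-431.

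[Gil52] Gilbert, E. N., 1952. "A Comparison of Signalling Alphabets," Bell System Technical Journal, Vol. 31, pp. 504-522.

[HMZ13] Hansen, T. D., Miltersen, P. B., and Zwick, U., 2013. "Strategy Iteration is Strongly Polynomial for 2-Player Turn-Based Stochastic Games with a Constant Discount Factor," Journal of the ACM, Vol. 60, Article 1.

[LJM19] Li, Y., Johansson, K. H., and Mårtensson, J., 2019. "Lambda-Policy Iteration with Randomization for Contractive Models with Infinite Policies: Well-Posedness and Convergence," arXiv:1912.08504.

[PuS78] Puterman, M. L., and Shin, M. C., 1978. "Modified Policy Iteration Algorithms for Discounted Markov Decision Problems," Management Science, Vol. 24, pp. 1127-1137.

[Put94] Puterman, M. L., 1994. Markov Decision Processes: Discrete Stochastic Dynamic Programming, Wiley, N. Y.

[Sch13] Scherrer, B., 2013. "Performance Bounds for $\lambda$ Policy Iteration and Application to the Game of Tetris," Journal of Machine Learning Research, Vol. 14; arXiv:0711.0694.

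[Sch16] Scherrer, B., 2016. "Improved and Generalized Upper Bounds on the Complexity of Policy Iteration," Mathematics of Operations Research, Vol. 41, pp. 758-774.

[Vei69] Veinott, A. F., Jr., 1969. "Discrete Dynamic Programming with Sensitive Discount Optimality Criteria," Annals of Mathematical Statistics, Vol. 40, pp. 1635-1660.

[Ye11] Ye, Y., 2011. "The Simplex and Policy-Iteration Methods are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate," Mathematics of Operations Research, Vol. 36, pp. 593-603.
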